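\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\numberwithin{equation}{section}

\def\BV{{\rm BV}}
\def\R{\mathbb{R}}
\def\argmin{\mathop{\rm argmin}}
\def\Div{{\rm div}}

\title{Multiscale Decompositions and a Monotone Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper concerns the multiscale scheme of Tadmor, Nezzar and Vese:
\[u_0:=0,\qquad u_{k+1}:=\argmin_{u}~\{\tfrac12\|f-u\|^2_{L_2}+t_k|u-u_k|_{\BV}\}.\]
Xiaohui Wang proved in \cite{Wang} that $u_k\to f$ for every $f\in L_2(\Omega)$, together with an energy identity, when $\Omega$ is a bounded Lipschitz domain and $t_k=t_0r^k$ with $0<r<1$. We shall prove this theorem in a few lines. For any competitor $g$, the excess of the squared error of $u_k$ over that of $g$, multiplied by $|g-u_k|_{\BV}$, cannot increase while it is positive. This follows from the triangle inequality, and it implies convergence. The proof works on every open set and under the sole condition $\inf_k t_k=0$, which is necessary. It also bounds the error by the K-functional and applies to other pairs of spaces.
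\end{abstract}

\section{Introduction: The Convergence Problem}
A common way to extract the structure of an image or a signal $f$ is to write $f=u+v$, where $u$ is regular and $v$ is small. If regularity is measured by total variation and smallness in $L_2$, the cost of the best such splitting at scale $t>0$ is the K-functional:
\begin{equation}
\label{K}
K(f,t):=\inf_{u+v=f}~\{\tfrac12\|v\|^2_{L_2}+t|u|_{\BV}\}.
\end{equation}
The remainder $v$ still carries the finer details of $f$, so it can be split again at a smaller scale. Doing this at scales $t_0,t_1,\dotsc$ produces a series of $\BV$ functions, and one asks whether this series sums to $f$.

Xiaohui Wang's convergence theorem \cite[Theorem 4.2]{Wang} says that it does, for every $f\in L_2$ and all geometrically decreasing scales. The earlier arguments that we know are of two kinds. Those in \cite{TNV}, \cite{Wang} and \cite[Lemma 3.2]{KRW} use a dual description of the minimizers and estimate the early and the late terms of the series separately. Those in \cite{MNR} and \cite[Theorem 2.1]{KRW} compare the minimizers with a fixed competitor. They avoid duality, but they need $t_k=O(2^{-k})$ and so give only part of the theorem. We shall show that the comparison method gives the whole theorem if one follows the product of two quantities.

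Our goals are:
\begin{description}
\item[(i)~~] An elementary proof of Wang's theorem, valid whenever $\inf_k t_k=0$.
\item[(ii)~] A bound for the error in terms of $K(f,t)$.
\item[(iii)] Convergence for pairs $(X,Y)$ other than $(L_2,\BV)$.
\end{description}

The paper is arranged as follows:
\begin{description}
\item[Section 2:] The definition of the $\BV$ semi-norm.
\item[Section 3:] One step of the scheme. Only Theorem \ref{one} is used later. An independent subsection records a standard short proof of the other principal result of \cite{Wang}, the characterization of the minimizing pair.
\item[Section 4:] The main result, Theorem \ref{main}, followed by a comparison with earlier proofs and by the error bound.
\item[Section 5:] Other pairs $(X,Y)$.
\end{description}

\section{The Space $\BV(\Omega)$}
Unless we say otherwise, $\Omega$ is any nonempty open subset of $\R^d$. Functions are real valued, and we use these notations:
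\begin{itemize}
\item $\langle u,v\rangle:=\int_\Omega uv~dx$.
\item $\|u\|:=\|u\|_{L_2(\Omega)}$.
\item $V:=\{\phi\in C_0^\infty(\Omega;\R^d):|\phi(x)|\le1\mbox{ for all }x\}$.
\end{itemize}

\begin{definition}[Total Variation]
For a locally integrable function $u$, let
\[|u|_{\BV}:=\sup_{\phi\in V}~\langle u,\Div(\phi)\rangle.\]
The spaces $\BV(\Omega)$ and $\BV(\Omega)_2$ consist of the functions with $|u|_{\BV}<\infty$ in $L_1(\Omega)$ and in $L_2(\Omega)$, respectively.
\end{definition}

If $\Omega$ is bounded, then $\BV(\Omega)_2=\BV(\Omega)\cap L_2(\Omega)$. We shall need two immediate consequences of the definition. First, $|\cdot|_{\BV}$ is a semi-norm on $\BV(\Omega)_2$, and as a supremum of continuous linear functionals it is weakly lower semi-continuous on $L_2(\Omega)$. Second, $\BV(\Omega)_2$ contains $C_0^\infty(\Omega)$ and is therefore dense in $L_2(\Omega)$.

\section{Decomposition for $(X,Y)=(L_2(\Omega),\BV(\Omega))$}
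Given $f\in L_2(\Omega)$ and $t>0$, consider the problem of Rudin, Osher and Fatemi \cite{ROF}:
\begin{equation}
\label{rof}
u_t:=\argmin_{u\in\BV(\Omega)_2}T(u),\qquad T(u):=\tfrac12\|f-u\|^2+t|u|_{\BV},
\end{equation}
and write $v_t:=f-u_t$. The following facts are well known (see \cite{Meyer} and \cite[Section 2]{RR}).

\begin{theorem}
\label{one}
Problem (\ref{rof}) has exactly one solution, and $\langle v_t,u_t\rangle=t|u_t|_{\BV}$.
\end{theorem}
\begin{proof}
A minimizing sequence is bounded in $L_2$, so it has a weakly convergent subsequence. The limit is a minimizer because $T$ is weakly lower semi-continuous. It is unique because $T$ is strictly convex. The function $s\mapsto T(su_t)=\frac12\|f-su_t\|^2+st|u_t|_{\BV}$ on $(0,\infty)$ is smallest at $s=1$. Hence its derivative there, $t|u_t|_{\BV}-\langle v_t,u_t\rangle$, is zero.
\end{proof}

The reader interested in convergence can now go directly to Section \ref{sec:multi}.

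\subsection{Characterization of the Minimizing Pair}
In this subsection only, $\Omega$ is a bounded connected Lipschitz domain. Let $W:=W^1(L_1(\Omega))\cap L_2(\Omega)$. Let $\dot X$ be the space of fields $z\in L_\infty(\Omega;\R^d)$ such that $\Div(z)\in L_2(\Omega)$ and
\[\langle\Div(z),\varphi\rangle=-\int_\Omega z\cdot\nabla\varphi~dx\quad\mbox{for all }\varphi\in W.\]
This is the weak form of the condition that the normal component of $z$ vanishes on $\partial\Omega$. Following \cite{Wang}, for $v\in L_2(\Omega)$ we set
\[\|v\|_{Y_2}:=\inf~\{\liminf_{k\to\infty}\|z_k\|_{L_\infty}:z_k\in\dot X,~\Div(z_k)\to v\mbox{ in }L_2\}\in[0,\infty]\]
and $U_2:=\{v:\|v\|_{Y_2}\le1\}$. We quote one classical fact \cite[Theorem 1.17]{Giusti}: every $u\in\BV(\Omega)$ is the $L_1$ limit of functions $\varphi_n\in C^\infty(\Omega)\cap W^1(L_1(\Omega))$ with $\|\nabla\varphi_n\|_{L_1}\to|u|_{\BV}$.

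\begin{lemma}
\label{dual}
For $v\in L_2(\Omega)$ and $t\ge0$, these conditions are equivalent:
\begin{enumerate}
\item $\|v\|_{Y_2}\le t$.
\item $\langle v,u\rangle\le t|u|_{\BV}$ for all $u\in\BV(\Omega)_2$.
\item $v=\Div(z)$ for some $z\in\dot X$ with $\|z\|_{L_\infty}\le t$.
\end{enumerate}
\end{lemma}
\begin{proof}~\\
$1.\Rightarrow2.$ The definitions give $\langle v,\varphi\rangle\le t\|\nabla\varphi\|_{L_1}$ for $\varphi\in W$. Given $u$, take $\varphi_n$ as above, and let $P_N$ denote truncation of values to $[-N,N]$. Then $P_N\varphi_n\in W$ and $\langle v,P_N\varphi_n\rangle\le t\|\nabla\varphi_n\|_{L_1}$. Moreover $\|P_N\varphi_n-P_Nu\|^2\le2N\|\varphi_n-u\|_{L_1}$. Let $n\to\infty$ and then $N\to\infty$.\\
$2.\Rightarrow3.$ Taking $u=\pm\varphi$ with $\varphi\in W$, we see that $\nabla\varphi\mapsto-\langle v,\varphi\rangle$ is a well defined functional of norm at most $t$ on a subspace of $L_1(\Omega;\R^d)$. By the Hahn-Banach theorem it is represented by a field $z$ with $\|z\|_{L_\infty}\le t$. Thus $\Div(z)=v$ and $z\in\dot X$.\\
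$3.\Rightarrow1.$ Take $z_k=z$.
\end{proof}

\begin{theorem}
\label{char}
Let $\bar f$ be the mean value of $f$ on $\Omega$. Then:
\begin{enumerate}
\item A function $u\in\BV(\Omega)_2$ solves (\ref{rof}) if and only if $v:=f-u$ satisfies $\|v\|_{Y_2}\le t$ and $\langle v,u\rangle=t|u|_{\BV}$.
\item $v_t$ is the $L_2$ projection of $f$ onto $tU_2$.
\item $\|f-\bar f\|_{Y_2}\le t\Leftrightarrow u_t=\bar f$, and $\|f-\bar f\|_{Y_2}\ge t\Leftrightarrow\|v_t\|_{Y_2}=t$.
\end{enumerate}
\end{theorem}
\begin{proof}~\\
1. For $h\in\BV(\Omega)_2$ and $s>0$ we have
\[0\le T(u_t+sh)-T(u_t)\le s\,(t|h|_{\BV}-\langle v_t,h\rangle)+\tfrac12s^2\|h\|^2.\]
Dividing by $s$ and letting $s\to0$, we get $\|v_t\|_{Y_2}\le t$ by Lemma \ref{dual}. The equality is in Theorem \ref{one}. Conversely, the two conditions give $T(h)-T(u)=\frac12\|h-u\|^2+t|h|_{\BV}-\langle v,h\rangle\ge0$.\\
2. By Lemma \ref{dual}, the set $tU_2$ is closed and convex. It contains $v_t$, and each $w\in tU_2$ satisfies $\langle w-v_t,f-v_t\rangle=\langle w,u_t\rangle-t|u_t|_{\BV}\le0$.\\
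3. The first equivalence is part 1 with $u=\bar f$. If $\|f-\bar f\|_{Y_2}\le t$, then $v_t=f-\bar f$ and the second equivalence is clear. Otherwise $u_t\ne\bar f$. Since $\bar f$ is the unique minimizer of $T$ among constants, $u_t$ is not constant, and so $|u_t|_{\BV}>0$. Now $t|u_t|_{\BV}=\langle v_t,u_t\rangle\le\|v_t\|_{Y_2}|u_t|_{\BV}$ and part 1 force $\|v_t\|_{Y_2}=t$.
\end{proof}
\begin{remark}
Parts 2 and 3 are Wang's versions of results of Antonin Chambolle \cite{Chambolle} and Yves Meyer \cite{Meyer}. The argument above is standard convex duality (compare \cite{ACM,BH}), and we claim no novelty for it.
\end{remark}

\section{Multiscale Decompositions}
\label{sec:multi}
Let $t_0,t_1,\dotsc$ be positive numbers. Eitan Tadmor, Suzanne Nezzar and Luminita Vese \cite{TNV} introduced the scheme:
\begin{equation}
\label{scheme}
u_0:=0,\qquad u_{k+1}:=\argmin_{u\in\BV(\Omega)_2}~\{\tfrac12\|f-u\|^2+t_k|u-u_k|_{\BV}\}.
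\end{equation}
Write $v_k:=f-u_k$ and $w_{k+1}:=u_{k+1}-u_k$. Then $(w_{k+1},v_{k+1})$ is the minimizing pair of (\ref{rof}) for the datum $v_k$ and the scale $t_k$, so the scheme is well defined. Wang's theorem is the case of the next result in which $\Omega$ is a bounded Lipschitz domain and $t_k=t_0r^k$ with $0<r<1$.

\begin{theorem}
\label{main}
Let $f\in L_2(\Omega)$ and $\inf_kt_k=0$. Then:
\begin{enumerate}
\item $\lim_{k\to\infty}\|f-u_k\|=0$.
\item $\sum_{k=0}^\infty\{2t_k|u_{k+1}-u_k|_{\BV}+\|u_{k+1}-u_k\|^2\}=\|f\|^2$.
\end{enumerate}
\end{theorem}
\begin{proof}~\\
1. Fix $g\in\BV(\Omega)_2$ and set
\[a_k:=\tfrac12\|f-u_k\|^2-\tfrac12\|f-g\|^2,\qquad b_k:=|g-u_k|_{\BV},\qquad\delta_k:=|u_{k+1}-u_k|_{\BV}.\]
Comparing $u_{k+1}$ in (\ref{scheme}) first with $u=u_k$ and then with $u=g$, we get:
\begin{equation}
\label{tests}
a_{k+1}+t_k\delta_k\le a_k,\qquad a_{k+1}\le t_kb_k.
\end{equation}
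In particular, $a_k$ and $\|f-u_k\|$ are nonincreasing. Suppose $a_{n+1}>0$. For $k\le n$ we then have $a_{k+1}>0$, so the triangle inequality $b_{k+1}\le b_k+\delta_k$ and (\ref{tests}) give:
\begin{equation}
\label{product}
a_{k+1}b_{k+1}\le a_{k+1}b_k+a_{k+1}\delta_k\le(a_{k+1}+t_k\delta_k)\,b_k\le a_kb_k.
\end{equation}
Hence
\begin{equation}
\label{square}
a_{n+1}^2\le a_n\cdot t_nb_n\le t_na_0b_0.
\end{equation}
Since $a_0\le\frac12\|f\|^2$ and $b_0=|g|_{\BV}$, it follows that
\begin{equation}
\label{bound}
\|f-u_{n+1}\|^2\le\|f-g\|^2+\|f\|\sqrt{2t_n|g|_{\BV}}.
\end{equation}
This holds trivially when $a_{n+1}\le0$, so it holds for all $n$. Taking the infimum over $n$, we get $\lim_k\|f-u_k\|\le\|f-g\|$. As $\BV(\Omega)_2$ is dense in $L_2(\Omega)$, the limit is $0$.

\medskip\noindent
2. We have $v_k=v_{k+1}+w_{k+1}$, and $\langle v_{k+1},w_{k+1}\rangle=t_k|w_{k+1}|_{\BV}$ by Theorem \ref{one}. So
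\[\|v_k\|^2-\|v_{k+1}\|^2=2t_k|w_{k+1}|_{\BV}+\|w_{k+1}\|^2.\]
Sum over $k$, using $v_0=f$ and part 1.
\end{proof}

\begin{remark}
The deduction of part 2 from part 1 is the usual one, from \cite{TNV}. Part 1 was proved in \cite{TNV} for $f$ in $\BV$ or in a space intermediate between $\BV$ and $L_2$. Wang \cite{Wang} reaches all of $L_2$ by splitting $\|v_{2n+1}\|^2$ at the index $n$. That proof uses the dual bound $\|v_{k+1}\|_{Y_2}\le t_k$, the tails of the energy series, the relation $t_{2n}/t_n\to0$ and the weak convergence of $v_k$. Stefan Kindermann, Elena Resmerita and Tobias Wolf \cite[Lemma 3.2]{KRW} use subgradients and a similar splitting to treat all scales decreasing to zero; their statement assumes, in our setting, that $f\in\BV$. The proof of part 1 above needs no duality, energy series, splitting or weak convergence.
\end{remark}

\begin{remark}
The closest earlier proof is that of Klas Modin, Adrian Nachman and Luca Rondi \cite[Theorem 2.1]{MNR}, and the two comparisons (\ref{tests}) come from there. They also underlie the direct argument in \cite[Theorem 2.1 and Lemma 2.2]{KRW}. These proofs allow $b_k$ to double at each step and compensate by assuming $t_k=O(2^{-k})$ or $t_{k+1}\le t_k/2$, which excludes $1/2<r<1$. Simone Rebegoldi and Luca Rondi \cite[Theorem 3.2]{RR} remove this assumption when the penalty is a Hilbert norm, by showing that the distance to an exact solution is then nonincreasing. Inequality (\ref{product}) is a substitute for that monotonicity which holds for every semi-norm.

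The device of multiplying a decreasing error by a possibly growing norm is borrowed from the analysis of the pure greedy algorithm by Ronald DeVore and Vladimir Temlyakov \cite{DT} (see also \cite{Temlyakov}). Our contribution is the observation that it applies to (\ref{scheme}) and needs only (\ref{tests}).
\end{remark}

The same computation compares the multiscale error with the cost (\ref{K}) of a single splitting.

\begin{corollary}
\label{rate}
For every $f\in L_2(\Omega)$, every sequence of positive scales and every $n\ge0$,
\[\|f-u_{n+1}\|^4\le2\|f\|^2K(f,t_n).\]
\end{corollary}
\begin{proof}
Keep the notation of the last proof and let $e:=\frac12\|f-g\|^2$. We claim that
\[(e+a_{n+1})^2\le(e+a_0)(e+t_nb_0).\]
If $a_{n+1}\le0$, the nonnegative number $e+a_{n+1}$ is at most each factor on the right. If $a_{n+1}>0$, the claim follows on expanding, since (\ref{square}) also gives $2a_{n+1}\le2\sqrt{t_na_0b_0}\le a_0+t_nb_0$. Now $e+a_{n+1}=\frac12\|f-u_{n+1}\|^2$ and $e+a_0=\frac12\|f\|^2$, while the infimum of $e+t_nb_0$ over $g$ is $K(f,t_n)$.
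\end{proof}
\begin{remark}
If $f\in\BV(\Omega)_2$, then $K(f,t)\le t|f|_{\BV}$. For $t_k=t_0r^k$ we obtain $\|f-u_n\|=O(r^{n/4})$. Earlier error estimates are in \cite{LRV,KRW}. For comparison, \cite[Theorem 2.1]{KRW}, which allows more general penalties, gives $O(n^{-1/2})$ when $r\le1/2$. We do not claim that the exponent $1/4$ is optimal.
\end{remark}

The hypothesis on the scales in Theorem \ref{main} cannot be weakened.

\begin{example}
Suppose $t_*:=\inf_kt_k>0$. Choose $\phi\in V$ with $\Div(\phi)\ne0$ and let $f:=t_*\Div(\phi)$. Then $u_k=0$ for all $k$, so $u_k$ does not converge to $f$.
\end{example}
\begin{proof}
For $u\in\BV(\Omega)_2$ we have $\langle f,u\rangle\le t_k|u|_{\BV}$, and hence
\[\tfrac12\|f-u\|^2+t_k|u|_{\BV}\ge\tfrac12\|f\|^2+\tfrac12\|u\|^2.\]
Thus $u_k=0$ implies $u_{k+1}=0$.
\end{proof}

\section{Decomposition for Other Pairs $(X,Y)$}
The proof of convergence used neither the inner product nor convexity. It therefore gives the following statement.

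\begin{theorem}
\label{general}
Let $\rho$ be a finite pseudometric on a set $Y$, let $F:Y\to[0,\infty)$, and let $u_0\in Y$. Suppose that, for each $k$, $t_k>0$ and $u_{k+1}$ minimizes $F(u)+t_k\rho(u,u_k)$ over $Y$. Then:
\begin{enumerate}
\item $F(u_{n+1})\le F(g)+\sqrt{t_nF(u_0)\rho(g,u_0)}$ for all $g\in Y$ and $n\ge0$.
\item If $\inf_kt_k=0$, then $\lim_{k\to\infty}F(u_k)=\inf_YF$.
\end{enumerate}
\end{theorem}
\begin{proof}
Set $a_k:=F(u_k)-F(g)$, $b_k:=\rho(g,u_k)$ and $\delta_k:=\rho(u_{k+1},u_k)$. Then (\ref{tests}) holds and $b_{k+1}\le b_k+\delta_k$. So (\ref{product}) and (\ref{square}) hold whenever $a_{n+1}>0$. Since $a_0\le F(u_0)$, this proves part 1. As $F(u_k)$ is nonincreasing, part 2 follows by taking the infimum over $n$ and then over $g$.
\end{proof}

In particular, let $Y$ be a dense subspace of a normed space $X$, equipped with a semi-norm $|\cdot|_Y$, and let $f\in X$. Take $F(u):=\frac1\alpha\|f-u\|_X^\alpha$ with $\alpha>0$ and $\rho(u,u'):=|u-u'|_Y$. If $\inf_kt_k=0$, then every sequence of successive minimizers converges to $f$ in $X$. This covers the multiscale schemes for $(L_p,L_p\cap W^1(L_\tau))$ and $(\ell_2,\ell_2\cap\ell_p)$ with $1\le p,\tau<\infty$.

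\begin{remark}
The setting of \cite{MNR} allows any positive power $\beta$ of the penalty. Theorem \ref{general} applies when $0<\beta\le1$, because $\rho^\beta$ is then a pseudometric. We make no claim for $\beta>1$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ACM} F. Andreu-Vaillo, V. Caselles and J. M. Maz\'on, \emph{Parabolic Quasilinear Equations Minimizing Linear Growth Functionals}, Birkh\"auser, 2004.

\bibitem{BH} K. Bredies and M. Holler, A pointwise characterization of the subdifferential of the total variation functional, arXiv:1609.08918.

\bibitem{Chambolle} A. Chambolle, An algorithm for total variation minimization and applications, \emph{J. Math. Imaging Vision} 20 (2004), 89--97.

\bibitem{DT} R. A. DeVore and V. N. Temlyakov, Some remarks on greedy algorithms, \emph{Adv. Comput. Math.} 5 (1996), 173--187.

\bibitem{Giusti} E. Giusti, \emph{Minimal Surfaces and Functions of Bounded Variation}, Birkh\"auser, 1984.

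\bibitem{KRW} S. Kindermann, E. Resmerita and T. Wolf, Multiscale hierarchical decomposition methods for ill-posed problems, \emph{Inverse Problems} 39 (2023), 125013. Numbering as in arXiv:2304.08332.

\bibitem{LRV} W. Li, E. Resmerita and L. A. Vese, Multiscale hierarchical image decomposition and refinements: qualitative and quantitative results, \emph{SIAM J. Imaging Sci.} 14 (2021), 844--877.

\bibitem{Meyer} Y. Meyer, \emph{Oscillating Patterns in Image Processing and Nonlinear Evolution Equations}, American Mathematical Society, 2001.

\bibitem{MNR} K. Modin, A. Nachman and L. Rondi, A multiscale theory for image registration and nonlinear inverse problems, \emph{Adv. Math.} 346 (2019), 1009--1066.

\bibitem{RR} S. Rebegoldi and L. Rondi, On the optimality of convergence conditions for multiscale decompositions in imaging and inverse problems, arXiv:2503.00827.

\bibitem{ROF} L. Rudin, S. Osher and E. Fatemi, Nonlinear total variation based noise removal algorithms, \emph{Phys. D} 60 (1992), 259--268.

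\bibitem{TNV} E. Tadmor, S. Nezzar and L. Vese, A multiscale image representation using hierarchical $(BV,L^2)$ decompositions, \emph{Multiscale Model. Simul.} 2 (2004), 554--579.

\bibitem{Temlyakov} V. N. Temlyakov, On the rate of convergence of greedy algorithms, arXiv:2304.06423.

\bibitem{Wang} X. Wang, Multiscale decompositions and optimization, arXiv:1301.5041.

\end{thebibliography}

\end{document}
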